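\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\qedsymbol}{\hfill$\blacksquare$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Convergence Proof for the Projected Weiszfeld Algorithm
in Real Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} In the constrained Fermat--Torricelli--Weber problem,
a weighted sum of distances to finitely many anchors is minimized over a closed
convex subset of a real Hilbert space. S.~D.~Nguyen proved in 2018 that, for
non-collinear anchors, the projected Weiszfeld iterates converge in norm to the
solution unless one of them is an anchor. We give a simpler proof, based on one
application of the Cauchy--Schwarz inequality and on the finiteness of the set
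of anchors. It needs no optimality condition for the problem, no Fej\'er
monotonicity, and no separate case for a limit that is an anchor. Section two
treats existence and uniqueness and gives a short proof of Nguyen's stability
theorem. Section three contains the convergence proof.

\medskip
\noindent{\bf Key Words} Fermat--Weber problem $\cdot$ Hilbert space $\cdot$
Convex constraint $\cdot$ Stability $\cdot$ Projected Weiszfeld algorithm
\end{quote}

\section{Introduction and Preliminaries}

Fermat asked which point of the plane has the least total distance to three
given points, and Torricelli answered with a geometric construction. Weber's
work on industrial location made the weighted version a standard model. Given
anchors $a_1,\dots,a_m\in\mathbb{R}^n$ and weights $w_1,\dots,w_m>0$, one
minimizes
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^m w_i\|x-a_i\|.
\end{equation}
Write $A=\{a_1,\dots,a_m\}$. Weiszfeld \cite{Weiszfeld} proposed to iterate the
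map
\begin{equation}\label{eq:T}
T(x)=\Bigl(\sum_{i=1}^m\frac{w_i}{\|x-a_i\|}\Bigr)^{-1}
\sum_{i=1}^m\frac{w_i\,a_i}{\|x-a_i\|}\quad(x\notin A),
\qquad T(x)=x\quad(x\in A).
\end{equation}

Kuhn \cite{Kuhn} showed that, for non-collinear anchors, the iterates converge
to the minimizer if they avoid $A$. The difficulty is that every anchor is a
fixed point of $T$, whether optimal or not. Kuhn characterizes the optimal
anchors, computes the limit of $\|T(x)-a_j\|/\|x-a_j\|$ as $x\to a_j$, and then
excludes non-optimal anchors as cluster points; see \cite{MN} for a streamlined
account. Beck and Sabach \cite{BS} first prove that the iterates are Fej\'er
monotone, hence convergent. They then verify an optimality condition at the
limit, in two cases according to whether it is an anchor. Eckhardt
\cite{Eckhardt} studied the method in general spaces, and Torres \cite{Torres}
studied a projected version in $\mathbb{R}^n$.

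We work in the setting of Nguyen \cite{Nguyen}. The anchors lie in a real
Hilbert space $H$, the set $C\subset H$ is nonempty, closed and convex, and the
problem is
\begin{equation}
\min\{f(x)\mid x\in C\}.\tag{FTW}
\end{equation}
We put $f_*=\inf_C f$. The anchors need not be distinct or belong to $C$. The
main result of \cite{Nguyen}, its Theorem~3.7, is that the iterates
$x_{k+1}=\Pi_C(T(x_k))$, where $\Pi_C$ is the projection onto $C$, converge in
norm to the unique solution if they avoid $A$. Uniqueness is obtained there
from non-collinearity. The proof follows \cite{BS}. It uses four lemmas, a
Fej\'er property and subdifferential optimality conditions, and when the limit
is an anchor $a_j$ it extracts a weak limit of the vectors
$(x_{k+1}-a_j)/\|x_k-a_j\|$.

Our proof (Lemma~\ref{lem:key} and Theorem~\ref{thm:main}) shows that
$f(x_k)\to f_*$ before anything is known about limits of the iterates. If this
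failed, every late step would multiply the distance to some anchor by at least
a fixed $c>1$. As $f$ barely decreases, both ends of such a step must be close
to that anchor. So the anchor is eventually always the same, and the distance
to it both increases and tends to zero, which is absurd.

The identity for $s^2/r$ used below comes from the classical descent argument,
and the idea that a non-optimal anchor repels the iterates is Kuhn's
\cite{Kuhn,MN}. Lemma~\ref{lem:key} is a form of weak duality, in the spirit of
\cite{KuhnDual}; ratios of new residuals to old weights play a related role in
the study of reweighted least squares \cite{SV,EV}. What we have not seen
elsewhere is the argument just outlined, which gets the repulsion directly from
this bound and so removes all local analysis at the anchors. We do not recover
the Fej\'er property or the rate estimate of \cite{BS}, which are not needed
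for the theorem.

\begin{Remark}\label{rem:facts}\rm
We use only the following textbook facts \cite{BC}.
\begin{enumerate}[(a)]
\item Each $y\in H$ has a unique nearest point $\Pi_C(y)$ in $C$. The map
$\Pi_C$ is continuous, and
\begin{equation}\label{eq:proj}
\langle y-\Pi_C(y),\,z-\Pi_C(y)\rangle\le0\qquad\text{for all }z\in C.
\end{equation}
\item A bounded sequence in $C$ has a subsequence converging weakly to a point
of $C$. This fact is not used in the convergence proof.
\end{enumerate}
\end{Remark}

\section{Analysis}

\subsection{Existence and uniqueness of the solution}

The two lemmas here are standard, and we prove them for completeness. Only the
first is used in Section~3.

\begin{Lemma}\label{lem:unique}
If the anchors are not collinear, then {\rm(FTW)} has at most one solution.
\end{Lemma}

\noindent{\bf Proof.} Let $x\ne y$ be solutions. Since
$f(\frac{x+y}{2})\ge f_*=\frac12(f(x)+f(y))$, each of the inequalities
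\[
\|(x-a_i)+(y-a_i)\|\le\|x-a_i\|+\|y-a_i\|
\]
is an equality. So one of $x-a_i$ and $y-a_i$ is a multiple of the other, and
the factor is not $1$ because $x\neq y$. Thus every $a_i$ lies on the line
through $x$ and $y$.\qedsymbol

\begin{Lemma}\label{lem:minseq}
If $y_k\in C$ and $f(y_k)\to f_*$, then a subsequence of $\{y_k\}$ converges in
norm to a solution of {\rm(FTW)}. In particular, a solution exists.
\end{Lemma}

\noindent{\bf Proof.} The sequence is bounded, as $w_1\|y_k-a_1\|\le f(y_k)$.
Pass to a subsequence such that $y_k$ converges weakly to some $y\in C$ and
$\|y_k-y\|$ tends to some $\rho\ge0$. Expanding the square gives
$\|y_k-a_i\|^2\to\rho^2+\|y-a_i\|^2$. Hence
\[
f_*=\sum_{i=1}^m w_i\sqrt{\rho^2+\|y-a_i\|^2}\ \ge\ f(y)\ \ge\ f_*,
\]
which forces $\rho=0$ and $f(y)=f_*$.\qedsymbol

\subsection{Stability of the solution}

Now let the anchors vary. For $a=(a_1,\dots,a_m)$ and $b=(b_1,\dots,b_m)$ in
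$H^m$ put
\[
g(x,a)=\sum_{i=1}^m w_i\|x-a_i\|,\qquad v(a)=\inf_{x\in C}g(x,a),\qquad
\delta(a,b)=\sum_{i=1}^m w_i\|a_i-b_i\|.
\]
Let $\Delta\subset H^m$ be the set of non-collinear tuples. For $a\in\Delta$,
the two lemmas show that $g(\cdot,a)$ has exactly one minimizer $M(a)$ on $C$.
The next statement contains the stability theorem \cite[Theorem~2.6]{Nguyen}.

\begin{Theorem}
The function $v$ is convex on $H^m$, and $|v(a)-v(b)|\le\delta(a,b)$ for all
$a,b\in H^m$. The map $M:\Delta\to H$ is norm continuous.
\end{Theorem}

\noindent{\bf Proof.} The function $g$ is jointly convex and $C$ is convex, so
$v$ is convex. The triangle inequality gives $|g(x,a)-g(x,b)|\le\delta(a,b)$
for all $x$, and taking infima gives the bound for $v$. If $a^k\to a$ in
$\Delta$, then
\[
v(a)\le g(M(a^k),a)\le v(a^k)+\delta(a^k,a)\le v(a)+2\delta(a^k,a)\to v(a).
\]
By Lemma~\ref{lem:minseq}, every subsequence of $\{M(a^k)\}$ has a further
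subsequence converging in norm to $M(a)$. Thus $M(a^k)\to M(a)$.\qedsymbol

\section{The projected Weiszfeld algorithm}

\subsection{Description}

{\bf Algorithm.} Choose $x_0\in C$ and, with $T$ as in \eqref{eq:T}, compute
\begin{equation}\label{eq:alg}
x_{k+1}=\Pi_C(T(x_k)),\qquad k=0,1,2,\dots
\end{equation}

As in \cite{Nguyen}, we assume throughout this section that $x_k\notin A$ for
all $k$. This cannot be omitted, since an iterate that hits an anchor stays
there. We write
\[
r_{i,k}=\|x_k-a_i\|>0,\qquad
E_k=\sum_{i=1}^m w_i\,\frac{(r_{i,k+1}-r_{i,k})^2}{r_{i,k}}\ge0.
\]

\subsection{Convergence of the iterates}

\begin{Lemma}\label{lem:key}
For all $k\ge0$ and $z\in C$,
\begin{equation}\label{eq:key}
2f(x_{k+1})-f(x_k)+E_k\ \le\
\sum_{i=1}^m w_i\,\frac{r_{i,k+1}}{r_{i,k}}\,\|z-a_i\|.
\end{equation}
\end{Lemma}

\noindent{\bf Proof.} By \eqref{eq:T}, the vector $T(x_k)-x_{k+1}$ is a
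positive multiple of $\sum_i\frac{w_i}{r_{i,k}}(a_i-x_{k+1})$. Write
$z-x_{k+1}=(a_i-x_{k+1})+(z-a_i)$. Then \eqref{eq:proj} and the
Cauchy--Schwarz inequality give
\[
0\ \ge\ \sum_{i=1}^m\frac{w_i}{r_{i,k}}\langle a_i-x_{k+1},\,z-x_{k+1}\rangle
\ \ge\ \sum_{i=1}^m\frac{w_i}{r_{i,k}}
\bigl(r_{i,k+1}^2-r_{i,k+1}\|z-a_i\|\bigr).
\]
Since $s^2/r=2s-r+(s-r)^2/r$, the sum $\sum_i w_i\,r_{i,k+1}^2/r_{i,k}$ equals
the left side of \eqref{eq:key}.\qedsymbol

\begin{Theorem}\label{thm:main}
Let $\{x_k\}$ be given by \eqref{eq:alg}, with $x_k\notin A$ for all $k\ge0$.
Then $f(x_k)$ is nonincreasing and tends to $f_*$. If {\rm(FTW)} has only one
solution $\bar x$, in particular if the anchors are not collinear, then
$\|x_k-\bar x\|\to0$.
\end{Theorem}

\noindent{\bf Proof.} For $z=x_k$ the right side of \eqref{eq:key} is
$f(x_{k+1})$, so
\[
0\le E_k\le f(x_k)-f(x_{k+1}).
\]
Hence $f(x_k)$ is nonincreasing, with some limit $\ell\ge f_*$, and $E_k\to0$.
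The left side of \eqref{eq:key} therefore tends to $\ell$.

Suppose that $\ell>f_*$, and choose $z\in C$ and $c>1$ with $cf(z)<\ell$. For
every large $k$ the right side of \eqref{eq:key} exceeds $cf(z)$, so one of the
ratios $r_{i,k+1}/r_{i,k}$ exceeds $c$. That is, there is an anchor $b_k\in A$
with
\begin{equation}\label{eq:repel}
\|x_{k+1}-b_k\|>c\,\|x_k-b_k\|.
\end{equation}
If $s>cr>0$, then $(s-r)^2/r\ge(1-1/c)^2s$. Keeping only the term of $E_k$ that
corresponds to $b_k$, we get
\[
E_k\ \ge\ (\min_i w_i)\,(1-1/c)^2\,\|x_{k+1}-b_k\|.
\]
So $\|x_{k+1}-b_k\|\to0$, and $\|x_k-b_k\|\to0$ by \eqref{eq:repel}.
Consequently
\[
\|b_{k+1}-b_k\|\le\|x_{k+1}-b_{k+1}\|+\|x_{k+1}-b_k\|\to0.
\]
As $A$ is finite, $b_k$ equals one fixed anchor $b$ for all large $k$. The
positive numbers $\|x_k-b\|$ then tend to $0$, yet are eventually increasing by
\eqref{eq:repel}. This contradiction shows that $\ell=f_*$.

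Finally, $T(x_k)$ lies in the convex hull $\operatorname{co}A$, so for $k\ge1$
the iterates lie in the compact set $\Pi_C(\operatorname{co}A)\subset C$. Every
cluster point $p$ has $f(p)=f_*$ and is thus a solution. If there is only one
solution, as Lemma~\ref{lem:unique} ensures for non-collinear anchors, the
whole sequence converges to it in norm.\qedsymbol

\begin{Remark}\rm
The proof that $f(x_k)\to f_*$ uses the inner product only to obtain
\eqref{eq:key}, and even that use can be avoided. Let $C$ be a convex subset of
any real normed space, and let $x_k\in C\setminus A$ be a sequence in which
each $x_{k+1}$ minimizes $\sum_i w_i\|x-a_i\|^2/r_{i,k}$ over $C$. (In a
Hilbert space this is \eqref{eq:alg}.) For $z\in C$ and $0<t\le1$, comparing
$x_{k+1}$ with $(1-t)x_{k+1}+tz$ gives
\[
\sum_{i=1}^m\frac{w_i}{r_{i,k}}\,r_{i,k+1}^2\ \le\
\sum_{i=1}^m\frac{w_i}{r_{i,k}}\bigl((1-t)r_{i,k+1}+t\|z-a_i\|\bigr)^2 .
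\]
Subtracting the left side, dividing by $2t$ and letting $t\to0$ yields
\eqref{eq:key}. Hence $f(x_k)\to f_*$ in this setting too.
\end{Remark}

\end{document}
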